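\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{procedure}{Procedure}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sph}{\mathbb S^{d-1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Entropy Minimization Finds Independent Components\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent component analysis (ICA) seeks to recover independent sources from their linear mixtures. A classical approach is to look for projections of minimum entropy. The global optima of this objective are sources, but it also has spurious local optima, and global convergence guarantees have relied on surrogates such as kurtosis. In this work, we study gradient methods on the entropy itself, evaluated with a Gaussian kernel of any fixed bandwidth. We show that high dimension makes the spurious optima harmless. For $d$ sources drawn from \emph{any} non-Gaussian law with an exponential moment, gradient flow from a random start converges to a source with probability $1-O(d^{-c})$. This holds even though, for every $m$, there are such instances with $\Omega(d^m)$ spurious optima. The result extends to non-identical sources and to gradient ascent on polynomially many samples, with error $\widetilde O(\sqrt{d/n})$. Appending Gaussian coordinates to the data then yields recovery of all sources in any dimension.
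\end{abstract}

\tableofcontents

\section{Introduction}

Many estimators in unsupervised learning are defined by non-convex objectives and computed by local search. The usual way to justify this practice is to prove that every local optimum is a good one. When that statement is false, theory often moves to a different objective, and the behavior of local search on the original one remains unexplained.

Independent component analysis is a long-standing example. One observes $X=AS$, where $S\in\R^d$ has independent coordinates and $A$ is orthogonal after whitening, and wishes to find the columns of $A$. Mixing independent variables increases entropy, which suggests minimizing the entropy of $\ip{w,X}$ over unit vectors $w$. This criterion is at the origin of both projection pursuit and ICA \cite{Hub85,JS87,Com94}, and the contrasts of FastICA were derived as approximations to it \cite{Hyv99}. It detects every departure from Gaussianity. However, Vrins, Pham and Verleysen \cite{VPV07} proved that it has local minima at which several sources remain mixed. Their result leaves a basic question open: \emph{does local search on the entropy, from a random start, find a source?} To our knowledge, no global guarantee is known for the entropy in a setting where such minima exist.

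We approach this question through an idea of Bietti, Bruna, Sanford and Song \cite{BBSS22} from single-index regression. When the link function is fitted together with the direction, the best link at correlation $m$ with the truth is an Ornstein--Uhlenbeck smoothing of the true link. The resulting objective is monotone in $|m|$ for every link, a property that can fail for a fixed activation. Entropy is an objective of the same kind, since it is what remains of a likelihood after a univariate nonlinearity has been optimized out. The inputs in ICA are far from Gaussian. In high dimension, however, we show that one source pulls ahead while all others keep tiny weights. Their sum then acts as Gaussian noise, and the trajectory stays in a region where the single-index monotonicity applies.

Our main result answers the question positively in high dimension, for the entropy smoothed at any fixed bandwidth. Gradient flow from a uniform start converges to a source with probability tending to one, and the source can be read off from the initialization (Theorem~\ref{thm:pop}). No symmetry, unimodality or condition on the kurtosis is needed. The theorem includes the unsmoothed entropy of Gaussian-mixture sources, the class in which \cite{VPV07} construct their spurious minima. If $s$ is the order of the first non-Gaussian cumulant, then $\widetilde O(d^{2s+1})$ samples suffice for gradient ascent on the kernel estimate (Theorem~\ref{thm:emp}). Since Gaussian coordinates can always be appended to the data, we also obtain recovery of the whole mixing matrix in any dimension (Corollary~\ref{cor:all}).

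The main difficulty is that a random projection is nearly Gaussian, so the objective is extremely flat where the flow starts. We handle this with an expansion of each coordinate of the gradient whose error vanishes together with the signal.

\section{Related Work}

\paragraph{Entropy and likelihood methods.}
Non-parametric ICA methods estimate the source densities along with the unmixing directions \cite{HT02,LF03,CB06,SY12}. The available theory concerns global optimizers \cite{SY12} or refinement of a consistent initial estimate \cite{CB06}. The work closest to ours is \cite{VPV07}, which shows that each non-Gaussian source is a local minimum of the entropy and that multimodal sources create further, mixing, minima. RADICAL \cite{LF03} guards against these by exhaustive search over angles. Goyal and Shetty \cite{GS19} analyze descent on relative entropy in order to find \emph{Gaussian} directions, which identifies the span of the non-Gaussian sources without separating them. The gap between global optima and local search also remains for a recent Wasserstein contrast \cite{JBB26}.

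\paragraph{Cumulants and fixed nonlinearities.}
Kurtosis has no spurious optima \cite{DL95}, and cumulant and Fourier methods have polynomial guarantees \cite{FJK96,GVX14,AY23}. Global convergence extends to contrasts that split as a sum over sources and satisfy a convexity or sign condition \cite{BRV18,KSBB24}. Entropy does not split in this way. The usual non-polynomial contrasts of FastICA can have spurious attractors \cite{Wei14} and can miss the directions of low entropy \cite{ISV18}. High-dimensional dynamics with a fixed contrast are studied in \cite{RBG25} for one non-Gaussian direction; see \cite{GDD26} for competition among several components. We allow up to $d$ non-Gaussian sources and a nonlinearity that changes along the trajectory.

\paragraph{Single-index models and competition between directions.}
From \cite{BBSS22} we take the monotonicity of the objective after the link is optimized out, and the principle of bounding errors relative to the signal near a degenerate saddle. The information exponent is due to \cite{BGJ21}. Comparing the blow-up times of competing coordinates is a known technique for tensor decomposition and orthogonal teacher networks \cite{GRWZ21,BGP24,RNWL25}, and our first phase follows it. Our passage to finite samples uses uniform convergence of gradients, as in \cite{MBM18,BBSS22}. Plug-in estimation of Gaussian-smoothed entropy is studied in \cite{GGNP20}.

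\section{Preliminaries}

We observe whitened data $X=AS$, where $A\in\R^{d\times d}$ is orthogonal with columns $A_j$, and the sources $S_1,\dots,S_d$ are independent with mean zero and variance one. Our algorithms are rotation equivariant, so in the analysis we take $A=I$.

\begin{assumption}[Tails]\label{ass:tail}
For some $L\ge2$, every source satisfies $\E\exp(|S_j|/L)\le2$.
\end{assumption}

\paragraph{The entropy contrast.}
Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and $\gamma=\gamma_1$. Fix a bandwidth $\sigma\in(0,1)$ and put $\rho=\sqrt{1-\sigma^2}$.

\begin{definition}[Population negentropy]
For $w\in\sph$, let $p_w$ be the density of $Y_w=\rho\ip{w,X}+\sigma Z$, where $Z\sim\gamma$ is independent of $X$. We define
\[
J(w)=\tfrac12\log(2\pi e)+\int p_w\log p_w=\mathrm{KL}(p_w\,\|\,\gamma).
\]
\end{definition}

\begin{definition}[Empirical negentropy]
Given i.i.d.\ samples $x_1,\dots,x_n$, let
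\[
p_{n,w}(y)=\frac1n\sum_{i=1}^n\gamma_\sigma(y-\rho\ip{w,x_i}),
\qquad
J_n(w)=\tfrac12\log(2\pi e)+\int p_{n,w}\log p_{n,w}.
\]
\end{definition}

Maximizing $J$ is the same as minimizing entropy. Smoothing allows discrete sources. Moreover, $J$ is exactly the \emph{unsmoothed} negentropy for the sources $\rho S_j+\sigma Z_j$, with $Z_j$ independent standard Gaussians. Every standardized finite Gaussian mixture has this form for some $\sigma$.

\paragraph{Cumulants and exponents.}
Write $\kappa_r$ for the $r$-th cumulant and $\He_r$ for the monic Hermite polynomials. A standardized variable $Y$ with an exponential moment satisfies, for small $t$,
\begin{equation}\label{eq:gen}
\sum_{r\ge0}\E[\He_r(Y)]\frac{t^r}{r!}=\exp\Big(\sum_{r\ge3}\kappa_r(Y)\frac{t^r}{r!}\Big).
\end{equation}
The \emph{exponent} of $S_j$ is $s_j=\min\{r\ge3:\kappa_r(S_j)\ne0\}$. Under Assumption~\ref{ass:tail} it is finite unless $S_j$ is Gaussian. Let $\mathcal I$ index the non-Gaussian sources and let $k=|\mathcal I|\ge1$. Let $s=\min_j s_j$, and let $k_s$ be the number of sources of exponent $s$.

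\begin{assumption}[Leading sources]\label{ass:lead}
Every source of exponent $s$ has $|\kappa_s(S_j)|\ge1/L$, and $k^2\le Lk_sd$.
\end{assumption}

The second condition holds if a fraction $1/L$ of the non-Gaussian sources have exponent $s$, and also whenever $k\le\sqrt d$. The cumulants may have either sign. Both assumptions hold, with $L$ and $s$ independent of $d$, for i.i.d.\ sources from any non-Gaussian law with an exponential moment.

\paragraph{Geometry and constants.}
We write $\nabla$ for the Riemannian gradient on the sphere and $\Pi_w=I-ww^\top$. An \emph{$\eps$-flow} is an absolutely continuous curve $w:[0,\infty)\to\sph$ with $\|\dot w-\nabla J(w)\|\le\eps$ almost everywhere. Gradient flow is the case $\eps=0$. Positive constants $c,C$ depend only on $L,s,\sigma$ and may change between lines. The proofs assume $d\ge C$. For smaller $d$, our probability bounds are vacuous.

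\section{The Optimal Univariate Nonlinearity}\label{sec:uni}

We begin with the one-dimensional part of the problem. By the variational formula for relative entropy,
\[
J(w)=\max_f\big\{\E f(Y_w)-\log\E e^{f(Z)}\big\},
\]
and the maximum is attained at $h_w=\log(p_w/\gamma)$. Thus $J$ plays the role of the projected loss in \cite{BBSS22}, and $h_w$ that of the fitted link. We drop the subscript $w$ when it is clear.

\subsection{A radial force with a fixed sign}

\begin{lemma}[Gradient of the negentropy]\label{lem:grad}
Under Assumption~\ref{ass:tail}, $\nabla J(w)=g(w)-\lambda(w)w$, where
\[
g_j(w)=\rho\,\E[S_jh'(Y)]-\rho^2w_j\,\E[h''(Y)],
\qquad
\lambda(w)=\E[h'(Y)^2].
\]
For every $r\ge3$ there is $c_r>0$, depending only on $r$ and $L$, such that
\begin{equation}\label{eq:lam}
\lambda(w)\ge c_r\,\big(\E\,\He_r(Y)\big)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi=p'/p$. Differentiating under the integral and integrating by parts gives
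\begin{equation}\label{eq:score}
\nabla J(w)=\rho\,\Pi_w\,\E[X\psi(Y)].
\end{equation}
Both steps are justified by the growth bounds of Lemma~\ref{lem:growth}. Since $h'(y)=\psi(y)+y$ and $\E[XY]=\rho w$, the right side equals $\Pi_wg$. If $\phi$ and $\phi'$ have polynomial growth, then
\begin{equation}\label{eq:stein}
\E[h'(Y)\phi(Y)]=\int(p'+yp)\phi=\E[Y\phi(Y)-\phi'(Y)].
\end{equation}
Using $\rho\ip{w,X}=Y-\sigma Z$ and Gaussian integration by parts in $Z$, we find $\ip{w,g}=\E[Yh'(Y)-h''(Y)]$. This equals $\lambda$ by \eqref{eq:stein} with $\phi=h'$. For $\phi=\He_{r-1}$, the right side of \eqref{eq:stein} is $\E\,\He_r(Y)$, and Cauchy--Schwarz gives \eqref{eq:lam}.
\end{proof}

By de Bruijn's identity, $\lambda$ is the derivative at $m=1$ of the negentropy of $mY+\sqrt{1-m^2}Z'$, with $Z'\sim\gamma$ independent. Its positivity is therefore the Ornstein--Uhlenbeck monotonicity of \cite{BBSS22} in our setting. For a fixed contrast $\E f(Y)$, the corresponding coefficient is $\E[f'(Y)h'(Y)]$, which has no definite sign.

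\subsection{Relative control of the coordinates}

Define
\[
a_j=\rho^s\kappa_s(S_j),\qquad
K(w)=\sum_ja_jw_j^s,\qquad
\eta(w)=|K(w)|+\sum_{j\in\mathcal I}|w_j|^{s+1}.
\]
Here $K(w)=\kappa_s(Y_w)$, and $\eta$ measures the distance of $Y_w$ from Gaussianity.

\begin{proposition}[Expansion of the gradient]\label{prop:exp}
Under Assumption~\ref{ass:tail}, the following hold for all $w\in\sph$ and all $j$.
\begin{enumerate}
\item $|g_j(w)|\le Cw_j^2$, and $g_j=0$ if $S_j$ is Gaussian.
\item With $\alpha(w)=\E[h^{(s)}(Y)]/(s-1)!$,
\[
|g_j-\alpha\,a_jw_j^{s-1}|\le C\eta\,|w_j|^s
\qquad\text{and}\qquad
|(s-1)!\,\alpha-K|\le C\eta^{5/4}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:exp}. The factor $\eta$ in the remainder is essential. At a random point $\alpha$ is polynomially small in $d$, and a remainder of order $|w_j|^s$ would hide the main term.

\section{Population Landscape and Gradient Flow}\label{sec:pop}

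Spurious optima do not disappear in high dimension. The next result, proved in Appendix~\ref{app:traps}, lifts the construction of \cite{VPV07} to every dimension at a single bandwidth.

\begin{proposition}[Spurious maxima]\label{prop:traps}
Let the sources be uniform on $\{\pm1\}$. For each $m\ge2$ there is $\sigma_m>0$ such that, for all $\sigma\le\sigma_m$ and all $d\ge m$, the function $J$ has at least $2^m\binom dm$ local maxima with exactly $m$ non-zero coordinates. When $d=m$, gradient flow from a uniform start fails to find a source with positive probability.
\end{proposition}

Nevertheless, the flow avoids these maxima with high probability when $d$ is large. To describe its limit, consider the indices $j$ with $a_jw_j^sK(w)>0$. We call the one with the largest $|a_j||w_j|^{s-2}$ the \emph{leader} of $w$. It is well defined for almost every $w$.

\begin{theorem}[Gradient flow finds a source]\label{thm:pop}
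Suppose Assumptions~\ref{ass:tail} and~\ref{ass:lead} hold. Let $w(0)$ be uniform on $\sph$, with leader $j_*$. With probability at least $1-Cd^{-1/(200s^3)}$, every $\eps$-flow from $w(0)$ with $0\le\eps\le d^{-s}$ satisfies
\[
\min_\pm\|w(t)\pm A_{j_*}\|\le C\big(e^{-c(t-2d^s)}+\eps\big)
\qquad\text{for all }t\ge2d^s.
\]
\end{theorem}

No index of the form $(\E f(\ip{w,X})-\E f(Z))^2$, with $f$ fixed, has this generality. Perturb $\gamma$ by a small compactly supported function orthogonal to $1,y,y^2$ and $f$. This gives a non-Gaussian law for which the sources are global \emph{minimizers} of that index.

\subsection{Overview of the dynamics}

The proof makes the following picture precise.
\begin{itemize}
\item While all coordinates are small, a common rescaling of space and time turns the flow into the decoupled equations $u_j'\approx\pm a_ju_j^{s-1}$. The growing solutions blow up in finite time, and the leader does so first.
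\item The blow-up is abrupt. A small initial advantage lets the leader become large while every other coordinate is still of order roughly $d^{-1/2}$.
\item At that point $\lambda$ is large by \eqref{eq:lam}. The linear force $-\lambda w_j$ dominates $g_j=O(w_j^2)$, and all the other coordinates decay. The flow never sees two large coordinates at once.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:pop}}

Set $\Lambda=d^{1/(200s^2)}$. The first two lemmas are proved in Appendices~\ref{app:init} and~\ref{app:escape}, under both assumptions.

\begin{lemma}[Typical initialization]\label{lem:init}
With probability at least $1-C\Lambda^{-1/s}$, a uniform $w\in\sph$ and its leader $j_*$ satisfy:
\begin{enumerate}
\item[(I1)] $\|w\|_\infty\le\Lambda d^{-1/2}$ and $|w_{j_*}|\ge\Lambda^{-1}d^{-1/2}$;
\item[(I2)] $|K(w)|\ge\Lambda^{-1}\sqrt{k_s}\,d^{-s/2}$;
\item[(I3)] $|a_j||w_j|^{s-2}\le(1-\Lambda^{-1})|a_{j_*}||w_{j_*}|^{s-2}$ for every $j\ne j_*$ with $a_jw_j^sK(w)>0$.
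\end{enumerate}
\end{lemma}

After relabeling the sources and changing their signs, we may assume $j_*=1$ and $w_j(0)\ge0$ for all $j$. Define
\[
\mathcal C_s=\Big\{w\in\sph:\ w_1>d^{-1/(6s)},\ \max_{j\ge2}|w_j|<d^{-2/5}\Big\}.
\]

\begin{lemma}[A single coordinate escapes]\label{lem:escape}
If $w(0)$ satisfies (I1)--(I3) and $\eps\le d^{-s}$, then every $\eps$-flow from $w(0)$ enters $\mathcal C_s$ by time $d^s$.
\end{lemma}

The last lemma needs no condition on the cumulants of the other sources.

\begin{lemma}[Capture]\label{lem:capture}
Suppose Assumption~\ref{ass:tail} holds and $S_1$ has exponent $s$, not necessarily the smallest, with $|\kappa_s(S_1)|\ge1/L$. If $d\ge C$ and $\eps\le1/d$, then every $\eps$-flow started in $\mathcal C_s$ stays there and satisfies $\|w(t)-e_1\|\le C(e^{-c(t-d)}+\eps)$ for $t\ge d$.
\end{lemma}

\begin{proof}
Let $w\in\mathcal C_s$. For $3\le r\le s$ we have $\sum_{j\ge2}|w_j|^r\le d^{-2/5}$, so $\kappa_r(Y)=\rho^r\kappa_r(S_1)w_1^r+O(d^{-2/5})$. By \eqref{eq:gen},
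\[
\E\,\He_s(Y)=\rho^s\kappa_s(S_1)w_1^s+O(d^{-2/5}).
\]
Since $w_1^s>d^{-1/6}$, inequality \eqref{eq:lam} yields
\begin{equation}\label{eq:conelam}
\lambda(w)\ge c\,w_1^{2s}\ge c\,d^{-1/3}.
\end{equation}
Proposition~\ref{prop:exp}(1) then gives $|g_j|\le Cd^{-2/5}|w_j|\le\lambda|w_j|/2$ for $j\ge2$.

Let $\beta=(\sum_{j\ge2}w_j^2)^{1/2}$. While the flow is in $\mathcal C_s$, each of the functions $y=\beta$ and $y=|w_j|$, $j\ge2$, satisfies
\[
\dot y\le-\lambda y/2+\eps\qquad\text{almost everywhere}.
\]
Hence $y(t)\le\max\{y(0),Cd^{-2/3}\}$. As $w_1^2=1-\beta^2$, the flow cannot leave $\mathcal C_s$. Gr\"onwall's inequality gives $\beta(t)\le\exp(-cd^{-1/3}t)+Cd^{-2/3}\le1/2$ for $t\ge d$. From time $d$ on we therefore have $\lambda\ge c$ by \eqref{eq:conelam}, so $\beta(t)\le e^{-c(t-d)}+C\eps$. Finally, $\|w-e_1\|\le\sqrt2\,\beta$.
\end{proof}

The three lemmas together prove Theorem~\ref{thm:pop}, since $d^s+d\le2d^s$. \qed

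\section{Empirical Landscape and Recovery Guarantees}\label{sec:emp}

Theorem~\ref{thm:pop} tolerates arbitrary small errors in the velocity. It therefore covers sampling and discretization once we have a uniform bound on the empirical gradient. The proofs for this section are in Appendix~\ref{app:emp}.

\begin{lemma}[Uniform convergence of the gradient]\label{lem:conc}
Suppose Assumption~\ref{ass:tail} holds and $n\ge d^3$. With probability at least $1-C/n$, for all $w,w'\in\sph$,
\[
\|\nabla J_n(w')-\nabla J(w)\|\le C(\log n)^5\big(\sqrt{d/n}+\|w-w'\|\big).
\]
\end{lemma}

\begin{procedure}[Negentropy ascent]\label{proc:one}
Given data, a starting point $w\in\sph$ and a horizon $T$, repeat $\lceil T\sqrt n\rceil$ times the update
\[
w\leftarrow\frac{w+n^{-1/2}\nabla J_n(w)}{\|w+n^{-1/2}\nabla J_n(w)\|},
\]
and return the last iterate.
\end{procedure}

Write $\Delta_n=(\log n)^5\sqrt{d/n}$.

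\begin{theorem}[Gradient ascent finds a source]\label{thm:emp}
Suppose Assumptions~\ref{ass:tail} and~\ref{ass:lead} hold, $n\ge d^{2s+1}(\log d)^{11}$, and $T\ge2d^s+(\log n)^2$. Run Procedure~\ref{proc:one} from a uniform point with leader $j_*$. With probability at least $1-Cd^{-1/(200s^3)}$, its output $\hat w$ satisfies
\[
\min_\pm\|\hat w\pm A_{j_*}\|\le C\Delta_n.
\]
\end{theorem}

\paragraph{Recovering all sources.}
Ordinary deflation lowers the dimension at each round and would eventually bring back the spurious maxima. We instead replace each recovered source by Gaussian noise, a variant of Friedman's structure removal \cite{Fri87}. We also append Gaussian coordinates, so that the original dimension may be small.

\begin{procedure}[Padding and structure removal]\label{proc:all}
Given samples in $\R^k$ and a dimension $d\ge k$, append $d-k$ independent standard Gaussian coordinates to each sample to obtain $x_i\in\R^d$. Draw independent $z_i\sim\mathcal N(0,I_d)$. For $l=1,\dots,k$:
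\begin{enumerate}
\item Let $P$ project onto the orthogonal complement of $\hat w_1,\dots,\hat w_{l-1}$.
\item Run Procedure~\ref{proc:one} on the data $Px_i+(I-P)z_i$, from a fresh uniform point.
\item Starting from the result, run Procedure~\ref{proc:one} on the data $x_i$. Call the output $\hat w_l$.
\end{enumerate}
\end{procedure}

\begin{corollary}[Full recovery in any dimension]\label{cor:all}
Consider $k$ sources in $\R^k$ that satisfy Assumption~\ref{ass:tail}, with exponents $s_j\le\bar s$ and $|\kappa_{s_j}(S_j)|\ge1/L$. Let $d\ge k^2$, $n\ge d^{2\bar s+2}$ and $T\ge2d^{\bar s}+(\log n)^2$. With probability at least $1-Ckd^{-1/(200\bar s^3)}$, there is a permutation $\pi$ such that Procedure~\ref{proc:all} achieves
\[
\max_{l\le k}\min_\pm\|\hat w_l\pm(A_{\pi(l)},0)\|\le C\Delta_n.
\]
Here $C$ depends only on $L,\bar s,\sigma$. For any fixed failure probability, $d$, $n$ and the number of steps can thus be taken polynomial in $k$.
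\end{corollary}

Three comments are in order.
\begin{itemize}
\item The update rule does not use the exponents or the signs of the cumulants. The exponents enter only through lower bounds on the resources.
\item For i.i.d.\ sources, each source is the leader and (I1)--(I3) hold with probability at least $1/(2d)$. Without any padding, $\lceil4d\log d\rceil$ independent runs therefore produce a list that contains an estimate of every column, with probability $1-O(1/d)$.
\item The final error matches the minimax rate $\sqrt{d/n}$ of \cite{AY23} up to logarithms, and a cost of $d^{\Omega(s)}$ is unavoidable for statistical query algorithms \cite{DKS17}. We do not claim an optimal sample threshold. For $s=4$, a dedicated cumulant method needs only about $d^2$ samples \cite{AY23}.
\end{itemize}

\section{Conclusion}

We showed that local search on the entropy finds independent components in high dimension, although the landscape can have many spurious optima. Random initialization lets one source separate from the others. The learned nonlinearity then supplies a force that removes the remaining sources, whatever their distributions. Several questions remain.

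\paragraph{Sharper rates.}
We did not optimize the exponent in the failure probability, and it makes the padding in Corollary~\ref{cor:all} far too large for practical use. The true failure probability and sample threshold are open.

\paragraph{Weaker assumptions.}
Our constants depend on the bandwidth, so the unsmoothed entropy is covered only for sources with a Gaussian component. Without padding, we also exclude the case of a few sources of low exponent among very many of higher exponent, where two mechanisms of escape may compete.

\paragraph{Simultaneous extraction.}
Minimizing the sum of $d$ entropies over the orthogonal group couples all the directions. It would be interesting to know whether high dimension protects this flow as well.

\appendix

\section{Additional Preliminaries}

\begin{fact}\label{fact}
We use the following standard bounds; see \cite{Ver18} for the first two.
\begin{enumerate}
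\item Under Assumption~\ref{ass:tail}, $\E e^{c|\ip{v,X}|}\le2$ and $\E e^{c|Y_v|}\le2$ for all unit $v$. Each moment of these variables is thus bounded independently of $v$ and $d$.
\item (Bernstein) Let $\bar\xi$ be the average of $n$ i.i.d.\ copies of $\xi$, and let $0<t\le n$. If $\E e^{c|\xi|}\le2$, then $|\bar\xi-\E\xi|\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$. If $0\le\xi\le b$, then $\bar\xi\le2\E\xi+2bt/n$ with probability at least $1-e^{-t}$.
\item (Carbery--Wright \cite{CW01}) If $F\ne0$ is a real polynomial of degree at most $s$ in independent standard Gaussians, then $\PP(|F|\le t\|F\|_{L^2})\le Cs\,t^{1/s}$, with $C$ universal.
\item For $t\ge0$, $2\gamma(t)\le(1+t)\,\PP(|Z|\ge t)$.
\end{enumerate}
\end{fact}

\begin{lemma}[Growth of a smoothed log-density]\label{lem:growth}
Let $V$ be a random variable with $\PP(|V|\le D)\ge1/D$, and let $p(y)=\E\gamma_\sigma(y-V)$. For each $r\ge1$,
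\[
|\log p(y)|\le C(1+y^2),\qquad|(\log p)^{(r)}(y)|\le C(1+|y|)^r,
\]
where $C$ depends only on $D,\sigma,r$. In particular, these bounds hold for $\log p_w$ and for $h_w$, uniformly in $w$ and $d$.
\end{lemma}

\begin{proof}
Let $b=|y|+D+\sigma\sqrt r$. Then $\gamma_\sigma(b)/D\le p(y)\le\gamma_\sigma(0)$, which gives the first bound. For $i\le r$, the function $x^i\gamma_\sigma(x)$ decreases on $[b,\infty)$. Hence
\[
\E\big[|y-V|^i\gamma_\sigma(y-V)\big]\le b^ip(y)+b^i\gamma_\sigma(b)\le(1+D)b^ip(y),
\]
and so $|p^{(i)}/p|\le Cb^i$. The derivative $(\log p)^{(r)}$ is a linear combination of products of such ratios whose orders add up to $r$. For $V=\rho\ip{w,X}$, Chebyshev's inequality allows $D=2$.
\end{proof}

\section{Proofs for Section~\ref{sec:uni}}\label{app:exp}

We prove Proposition~\ref{prop:exp} in four steps. The first is a cumulant expansion as in \cite{Bar86}. The second is an Edgeworth expansion; see \cite{BCG13} for its use in expanding the entropy itself.

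\paragraph{Step 1: expansion in one source.}
Fix $j$ and let $f(x)=\rho h'(Y-\rho w_jS_j+\rho w_jx)$. This random function is independent of $S_j$, and
\[
g_j=\E[S_jf(S_j)-f'(S_j)].
\]
This vanishes if $S_j$ is Gaussian. Otherwise let $3\le r\le s_j$. For the monomial $x^i$ in place of $f$, the expectation is zero if $i\le r-2$ and equals $\kappa_r(S_j)$ if $i=r-1$. Expand $f$ at $0$ to order $r-1$, and then replace $f^{(r-1)}(0)$ by $f^{(r-1)}(S_j)$. Both errors are at most $C\,\E[(1+|S_j|)^{r+1}\sup_{|x|\le|S_j|}|f^{(r)}(x)|]$. Therefore
\begin{equation}\label{eq:taylor}
\Big|g_j-\frac{\rho^r\kappa_r(S_j)}{(r-1)!}\,w_j^{r-1}\,\E h^{(r)}(Y)\Big|\le C|w_j|^r\,\mathcal E_j[h^{(r+1)}],
\end{equation}
where
\[
\mathcal E_j[\phi]=\E\Big[(1+|S_j|)^{r+1}\sup_{|t|\le2|w_jS_j|}|\phi(Y+t)|\Big].
\]
By Lemma~\ref{lem:growth} and Fact~\ref{fact}(1), both $|\E h^{(r)}(Y)|$ and $\mathcal E_j[h^{(r+1)}]$ are bounded by a constant. Taking $r=3$ proves part~1.

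From now on take $r=s$ and $j\in\mathcal I$. For part~2 it suffices to show
\begin{equation}\label{eq:goal}
\mathcal E_j[h^{(s+1)}]\le C\eta,\qquad|\E h^{(s)}(Y)-K|\le C\eta^{5/4}.
\end{equation}
These hold when $\eta$ exceeds any fixed positive constant, by the bounds just given. They also hold when $\eta=0$, since then $h=0$. So assume $\eta>0$ is sufficiently small, and write $\ell=\log(1/\eta)$. Note that $|w_i|\le\eta^{1/(s+1)}$ for all $i\in\mathcal I$.

\paragraph{Step 2: the density.}
Let $N=2s+2$ and
\[
Q=\sum_{i=s}^{N-1}\frac{\kappa_i(Y)}{i!}\He_i.
\]
Every cumulant in this sum is $O(\eta)$. Let $|t|\le\eta^{-1/N}$. Then $|w_it|\le\eta^{1/N}$ for $i\in\mathcal I$, so we can expand the logarithm of each source's characteristic function. Since $\sum_{i\in\mathcal I}|w_i|^N\le\eta^2$, we obtain
\[
\E e^{\mathrm itY}=\exp\big(-t^2/2+P(t)+O(\eta^2|t|^N)\big),
\qquad
P(t)=\sum_{i=s}^{N-1}\frac{\kappa_i(Y)}{i!}(\mathrm it)^i.
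\]
In this range $|P(t)|\le C\eta(1+|t|)^N\le C$. Hence
\[
\E e^{\mathrm itY}=e^{-t^2/2}\big(1+P(t)+O(\eta^2(1+|t|)^{2N})\big).
\]
For larger $|t|$, we have $|\E e^{\mathrm itY}|\le e^{-\sigma^2t^2/2}$. Over that range, this function and $e^{-t^2/2}|1+P(t)|$ both integrate against $|t|^{s+1}$ to $O(\eta^2)$. Fourier inversion now gives
\begin{equation}\label{eq:edge}
\sup_y\big|\partial_y^i\big(p-\gamma(1+Q)\big)\big|\le C\eta^2,\qquad0\le i\le s+1.
\end{equation}

\paragraph{Step 3: the logarithm.}
Define $R>0$ by $\gamma(R)=\eta^{3/2}$, so that $R\le\sqrt{3\ell}$. Let $z=p/\gamma-1$. For $|y|\le R$ and $0\le i\le s+1$, \eqref{eq:edge} implies
\[
|z^{(i)}-Q^{(i)}|\le\ell^C\eta^2/\gamma,
\qquad
|z^{(i)}|\le\ell^C(\eta+\eta^2/\gamma)\le1/2.
\]
Since $h=\log(1+z)$, we have $|h^{(i)}-z^{(i)}|\le C\max_{i'\le i}|z^{(i')}|^2$. Also $(\eta+\eta^2/\gamma)^2\le4\eta^2/\gamma$ on $[-R,R]$. Thus the function $F=\max_{i\in\{s,s+1\}}|h^{(i)}-Q^{(i)}|$ and the density $p$ satisfy
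\begin{equation}\label{eq:F}
F\le\ell^C\eta^2/\gamma\quad\text{and}\quad p\le2\gamma\qquad\text{on }[-R,R].
\end{equation}
On the whole line, $F(y)\le C(1+|y|)^N$ by Lemma~\ref{lem:growth}.

\paragraph{Step 4: integration.}
Let $\mathcal G$ be the event that $|Y|\le R-1$ and $|S_j|\le2L\ell$. Both $p$ and $\gamma(1+Q)$ integrate to one, so \eqref{eq:edge} and Assumption~\ref{ass:tail} give
\[
\PP(\mathcal G^c)\le\int_{|y|>R-1}\gamma\,|1+Q|+CR\eta^2+2\eta^2\le\ell^Ce^R\eta^{3/2}\le\eta^{7/5}.
\]
By H\"older's inequality and the polynomial bound on $F$, the event $\mathcal G^c$ contributes at most $C\,\PP(\mathcal G^c)^{9/10}\le C\eta^{5/4}$ to $\mathcal E_j[F]$.

On $\mathcal G$ we have $2|w_jS_j|\le1$. For $|y|\le R-1$ and $|t|\le1$ we have $\gamma(y)/\gamma(y+t)\le e^R$. By \eqref{eq:F}, the event $\mathcal G$ therefore contributes at most $\ell^Ce^R\eta^2\le\eta^{5/4}$. Altogether,
\[
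\E F(Y)\le\mathcal E_j[F]\le C\eta^{5/4}.
\]
The coefficients of $Q$ are $O(\eta)$, so $\mathcal E_j[Q^{(s+1)}]\le C\eta$. This proves the first bound in \eqref{eq:goal}. The moments of $Y$ of order below $N$ differ from those of $Z$ by $O(\eta)$. Hence $\E Q^{(s)}(Y)=\E Q^{(s)}(Z)+O(\eta^2)=K+O(\eta^2)$, which proves the second. \qed

\section{Proofs for Section~\ref{sec:pop}}

\subsection{Proof of Proposition~\ref{prop:traps}}\label{app:traps}

First let $d=m$, where we follow the idea of \cite{VPV07}. Let $I_\sigma(w)$ be the mutual information between $\ip{w,S}$ and $Y_w$. The sum $J+I_\sigma$ does not depend on $w$. The function $I_\sigma$ is continuous, and as $\sigma\downarrow0$ it increases to the Shannon entropy $H(w)$ of the discrete variable $\ip{w,S}$.

Let $w^0=(1,\dots,1)/\sqrt m$. Take a closed cap $\mathcal B$ around $w^0$, so small that its points have positive coordinates and satisfy $\|w-w^0\|_1<1/\sqrt m$. For $w\in\mathcal B\setminus\{w^0\}$, the variable $\ip{w,S}$ determines $\ip{w^0,S}$. It also distinguishes two sign vectors with the same sum, because two coordinates of $w$ differ. Hence $H(w)>H(w^0)$.

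The compact sets $\{w\in\partial\mathcal B:I_\sigma(w)\le H(w^0)\}$ therefore decrease to the empty set, and so are empty for small $\sigma$. As $I_\sigma(w^0)\le H(w^0)$, we get $J(w^0)>\max_{\partial\mathcal B}J$. Thus $J$ has a local maximum $\bar w$ inside $\mathcal B$, and gradient flow started near $w^0$ never leaves $\mathcal B$.

Now let $d>m$, and write $w=(v\cos\varphi,z\sin\varphi)$ with unit vectors $v\in\R^m$ and $z\in\R^{d-m}$. Using $\nabla J\perp w$, Lemma~\ref{lem:grad} and Proposition~\ref{prop:exp}(1),
\[
\cos\varphi\;\partial_\varphi J=\ip{\nabla J,(0,z)}\le C\sin^2\varphi-\lambda\sin\varphi.
\]
Since $\E\,\He_4(Y)=-2\rho^4\|w\|_4^4$, \eqref{eq:lam} bounds $\lambda$ away from zero near $(\bar w,0)$. So $J$ decreases in $\varphi\ge0$ there, and $(\bar w,0)$ is a local maximum on $\sph$. Permutations and sign changes give $2^m\binom dm$ distinct such points. \qed

\subsection{Proof of Lemma~\ref{lem:init}}\label{app:init}

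Write $w=G/\|G\|$ with $G\sim\mathcal N(0,I_d)$. Outside an event of probability $C/d$, we have $\sqrt d/2\le\|G\|\le2\sqrt d$ and $\|G\|_\infty\le2\sqrt{\log d}$. This gives the first half of (I1). The polynomial $\sum_ja_jG_j^s$ has variance at least $ck_s$. By Fact~\ref{fact}(3), (I2) fails with probability at most $C\Lambda^{-1/s}$.

Next condition on the signs of the $G_j$. This splits the sources of exponent $s$ into two classes according to the sign of $a_jG_j^s$, and leaves the $|G_j|$ independent. Put $\beta_j=|a_j|^{1/(s-2)}\in[c,C]$. The leader maximizes $\beta_j|G_j|$ within one of the classes, so it suffices to treat the maximizer $j_*$ of each non-empty class.

If $j_0$ is the first index of the class, then $|G_{j_*}|\ge c|G_{j_0}|$. So the second half of (I1) fails with probability at most $C/\Lambda$.

For $j$ in the class, let $t_j=\max_{i\ne j}\beta_i|G_i|/\beta_j$, where $i$ ranges over the class and an empty maximum is zero. Suppose $j=j_*$, that $\|G\|_\infty\le2\sqrt{\log d}$, and that (I3) fails. Then $t_j>(1-\Lambda^{-1})|G_j|$, so
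\[
t_j\le2\sqrt{\log d}\qquad\text{and}\qquad t_j\le|G_j|\le t_j+2\Lambda^{-1}\sqrt{\log d}.
\]
Since $t_j$ is independent of $G_j$, Fact~\ref{fact}(4) bounds the probability of this event by $C\Lambda^{-1}\log d\cdot\PP(|G_j|\ge t_j)$. The probabilities $\PP(|G_j|\ge t_j)$ sum to one over the class. The total is $C\Lambda^{-1}\log d\le C\Lambda^{-1/s}$. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

Let $\varsigma$ be the sign of $K(w(0))$ and let $b_j=\varsigma a_j$. Then $b_1>0$, and each $b_j$ is either zero or satisfies $c\le|b_j|\le C$. We remove the radial force by setting
\[
\mu(t)=\exp\int_0^t\lambda(w(t'))\,dt'\ge1,\qquad u=\mu w,\qquad B=\sum_jb_ju_j^s.
\]
Thus $\mu=\|u\|$, $\varsigma K(w)=\mu^{-s}B$, and $\|\dot u-\mu g(w)\|\le\mu\eps$. Put $\delta=\Lambda^{-25s}=d^{-1/(8s)}$ and $\theta=\Lambda^{-20s}$. We will often use $\sqrt d\ge\Lambda^{300s}$.

Let $t_1\le\infty$ be the first time at which one of the following fails:
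\begin{equation}\label{eq:boot}
|u_1|<\delta,\qquad
\max_{j\ge2}|u_j|<4\Lambda^2d^{-1/2},\qquad
B>\tfrac12B(0),\qquad
|u_1|^s<4\Lambda^{s+1}B.
\end{equation}
By (I1) and (I2), $u_1(0)^s\le\Lambda^{s+1}B(0)$ and all four hold at time zero. We show that $t_1\le d^s$ and that only the first can fail. Steps 1--4 concern times $t<t_1$.

\paragraph{Step 1: decoupling.}
By \eqref{eq:boot}, $\mu\le5\Lambda^2$ and $\|w\|_\infty\le\delta$, so $\eta\le C\delta$. Assumption~\ref{ass:lead} and (I2) give $kd^{-(s+1)/2}\le\sqrt L\,\Lambda B(0)$. Consequently
\[
\sum_{j\in\mathcal I}|w_j|^{s+1}
\le\mu^{-s}\big(|u_1|^s+k(4\Lambda^2)^{s+1}d^{-(s+1)/2}\big)
\le C\Lambda^{2s+3}|K|,
\]
and so $\eta\le\Lambda^{4s}|K|$. By Proposition~\ref{prop:exp}(2),
\[
|(s-1)!\,\alpha-K|\le C\delta^{1/4}\Lambda^{4s}|K|\le|K|/2.
\]
Hence $\alpha$ has sign $\varsigma$ and $|\alpha|\ge c|K|$. The same proposition now gives $g_j=|\alpha|w_j^{s-1}(b_j+\xi_j)$, with $|\xi_j|\le C\Lambda^{4s}\delta\le\theta$.

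Introduce a new time $\tau$ with $\tau(0)=0$ and $\dot\tau=|\alpha|\mu^{2-s}$. By (I2),
\begin{equation}\label{eq:clock}
\dot\tau\ge c\,\mu^{2-2s}B(0)\ge\Lambda^{2-4s}d^{-s/2}.
\end{equation}
Since $\eps\le d^{-s}$, the equations of motion become
\begin{equation}\label{eq:ode}
\frac{du_j}{d\tau}=(b_j+\xi_j)u_j^{s-1}+\zeta_j,
\qquad|\xi_j|\le\theta,\qquad|\zeta_j|\le\bar\zeta:=5\Lambda^{4s}d^{-s/2}.
\end{equation}
Let $\underline u=\Lambda^{-2}d^{-1/2}$. Then $\bar\zeta\le\theta\underline u^{s-1}$. So whenever $|u_j|\ge\underline u$, we can absorb $\zeta_j$ into $\xi_j$ at the cost of replacing $\theta$ by $2\theta$.

\paragraph{Step 2: the leader.}
Write $y_j=|u_j|^{2-s}/(s-2)$. By (I1), $u_1(0)>\underline u$. By \eqref{eq:ode}, $u_1$ then increases, and $0<y_1\le y_1(0)-(b_1-2\theta)\tau$. Therefore
\begin{equation}\label{eq:tau}
\tau\le(1+C\theta)\tau_*,\qquad\text{where }\tau_*:=y_1(0)/b_1\le C(\Lambda\sqrt d)^{s-2}.
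\end{equation}
With \eqref{eq:clock}, this gives $t_1\le\Lambda^{5s}d^{s-1}\le d^s$.

\paragraph{Step 3: the other coordinates.}
Fix $j\ge2$. Suppose first that $u_j>\underline u$ throughout $[0,t]$. Then $y_j\ge y_j(0)-(b_j^++2\theta)\tau$, where $b_j^+=\max\{b_j,0\}$. Condition (I3) gives $b_j^+\tau_*\le(1-\Lambda^{-1})y_j(0)$, and (I1) gives $\tau_*\le C\Lambda^{2s}y_j(0)$. Hence
\[
\frac{y_j(t)}{y_j(0)}\ge\frac1\Lambda-C\theta\Lambda^{2s}\ge\frac1{2\Lambda},
\]
so $u_j(t)\le2\Lambda u_j(0)$.

Otherwise $|u_j|\le\underline u$ at some time in $[0,t]$. After the last such time, $y_j$ decreases by at most $C\tau_*$. By \eqref{eq:tau} this is less than half of $\underline u^{2-s}/(s-2)$, so $|u_j(t)|\le2\underline u$. In both cases,
\begin{equation}\label{eq:bath}
|u_j(t)|\le2\Lambda^2d^{-1/2}.
\end{equation}

\paragraph{Step 4: the cumulant does not cancel.}
If $b_j\ne0$, then \eqref{eq:ode} gives
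\[
\frac{d}{d\tau}(b_ju_j^s)\ge c\,u_j^{2s-2}-C\bar\zeta|u_j|^{s-1}\ge-C\bar\zeta^2.
\]
The total decrease of the terms with $j\ge2$ is thus at most
\[
Ck_s\bar\zeta^2\tau_*\le Ck_s\Lambda^{9s}d^{-s/2-1}\le C\Lambda^{9s+1}d^{-1/2}B(0)\le B(0)/4,
\]
where we used (I2) and $k_s\le d$. It follows that $B\ge\frac34B(0)+b_1(u_1^s-u_1(0)^s)$. Since $u_1\ge u_1(0)$, we conclude that
\begin{equation}\label{eq:B}
B\ge\tfrac34B(0)\qquad\text{and}\qquad u_1^s\le\Lambda^{s+1}B(0)+B/b_1\le2\Lambda^{s+1}B.
\end{equation}

\paragraph{Conclusion.}
By continuity, \eqref{eq:bath} and \eqref{eq:B} hold at $t_1$, so the last three conditions of \eqref{eq:boot} still hold there. Hence $u_1(t_1)=\delta$. At that time $w_1\ge\delta/(5\Lambda^2)>d^{-1/(6s)}$, and $|w_j|\le2\Lambda^2d^{-1/2}<d^{-2/5}$ for $j\ge2$. That is, $w(t_1)\in\mathcal C_s$. \qed

\section{Proofs for Section~\ref{sec:emp}}\label{app:emp}

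\subsection{Proof of Lemma~\ref{lem:conc}}

We may assume $n$ is large. For unit vectors $w,v$, let
\[
q_{w,v}(y)=\E\big[\ip{v,X}\gamma_\sigma(y-\rho\ip{w,X})\big],
\]
and let $q_{n,w,v}$ be the corresponding sample average. In \eqref{eq:score}, the component of $\E[X\psi(Y)]$ along $v$ is $\int\psi\,q_{w,v}$. The same formula holds for $J_n$ with the empirical quantities.

\paragraph{Concentration.}
Let $R=C\log n$ and $\chi(a)=\int_{|y|>R}(1+|y|)\gamma_\sigma(y-a)\,dy$. By Fact~\ref{fact}(1) and Cauchy--Schwarz, we can choose the constant in $R$ so that, for all unit $w,v$,
\begin{equation}\label{eq:poptail}
\E\big[|\ip{v,X}|\,\chi(\rho\ip{w,X})\big]\le1/n.
\end{equation}
With probability at least $1-2/n$, all samples have norm at most $R_0=3L\sqrt d\log n$. We claim that with probability at least $1-C/n$, for all unit $w,v$ and all $|y|\le R$,
\begin{gather}
|p_{n,w}-p_w|+|p'_{n,w}-p'_w|+|q_{n,w,v}-q_{w,v}|\le C\sqrt{d\log n/n},\label{eq:unif}\\
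\frac1n\sum_i|\ip{v,x_i}|\,\chi(\rho\ip{w,x_i})\le Cd^2(\log n)^3/n.\label{eq:emptail}
\end{gather}
To see this, take an $n^{-4}$-net of the triples $(y,w,v)$, of size at most $n^{Cd}$, and apply Fact~\ref{fact}(2) with $t=Cd\log n$. The summands in \eqref{eq:unif} have bounded exponential moments. Those in \eqref{eq:emptail}, multiplied by $\mathbf 1\{\|x_i\|\le R_0\}$, lie in $[0,CR_0^2]$ and have mean at most $1/n$. This proves both bounds on the net. They extend to all triples, because the sample averages are $CR_0^3$-Lipschitz and the expectations in \eqref{eq:unif} are $C$-Lipschitz.

\paragraph{Comparing the gradients.}
Write $p,q,\psi$ for the population quantities at $w$, and $p_n,q_n,\psi_n$ for the empirical ones at $w'$. By \eqref{eq:unif} and the Lipschitz bound, $p_n-p$, $p_n'-p'$ and $q_n-q$ are bounded on $[-R,R]$ by
\[
\omega:=C\big(\sqrt{d\log n/n}+\|w-w'\|\big).
\]
Also by \eqref{eq:unif}, $p_n(0)\ge c$. This forces the empirical law of $\rho\ip{w',x_i}$ to give mass at least $1/D$ to $[-D,D]$ for some constant $D$. Lemma~\ref{lem:growth} then yields $|\psi_n(y)|\le C(1+|y|)$ for all $y$. Next, Jensen's inequality for the conditional law given $Y=y$ gives
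\[
c\,\frac{|q(y)|}{p(y)}\le\log\frac{\gamma_\sigma(0)\,\E e^{c|\ip{v,X}|}}{p(y)}\le C(1+y^2).
\]
Now use the identity
\[
\psi_nq_n-\psi q=\psi_n(q_n-q)+\frac qp\big(\psi_n(p-p_n)+p_n'-p'\big).
\]
Its integral over $[-R,R]$ is at most $CR^4\omega$ in absolute value. Outside $[-R,R]$, we bound the integrals of $|\psi q|$ and $|\psi_nq_n|$ by \eqref{eq:poptail} and \eqref{eq:emptail}. Both are at most $C(\log n)^3\sqrt{d/n}$, since $n\ge d^3$. Taking the supremum over $v$, and using $\|\Pi_w-\Pi_{w'}\|\le2\|w-w'\|$ and $\|\E[X\psi(Y)]\|\le C$, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:emp}}

Work on the event of Lemma~\ref{lem:conc}, on which $\|\nabla J_n\|\le C$. Let $w^i$ be the iterates. For $0\le t\le n^{-1/2}$, define $w(i/\sqrt n+t)$ as the normalization of $w^i+t\nabla J_n(w^i)$. On this piece of the curve,
\[
\|w-w^i\|+\|\dot w-\nabla J_n(w^i)\|\le Cn^{-1/2}.
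\]
By Lemma~\ref{lem:conc}, the curve is an $\eps$-flow with $\eps=C\Delta_n$. The condition on $n$ makes $\eps\le d^{-s}$ for large $d$. Theorem~\ref{thm:pop} applies to all such flows simultaneously, and bounds the final error by $C(e^{-c(\log n)^2}+\Delta_n)\le C\Delta_n$. \qed

\subsection{Proof of Corollary~\ref{cor:all}}

Let $J^+$ and $J_n^+$ be the negentropies of the joint samples $(x_i,z_i)\in\R^{2d}$, which again follow a model satisfying Assumption~\ref{ass:tail}. We work on the event that Lemma~\ref{lem:conc} holds for both $J_n$ and $J_n^+$.

For an orthogonal projection $P$, the map $U_Pw=(Pw,(I-P)w)$ is a linear isometry. The objective in step~2 is $J_n^+(U_Pw)$, and its Riemannian gradient is $U_P^\top\nabla J_n^+(U_Pw)$. Since Lemma~\ref{lem:conc} is uniform over the sphere, it applies even though $P$ depends on the data.

Suppose inductively that $\hat w_1,\dots,\hat w_{l-1}$ are within $C_0\Delta_n$ of distinct columns, up to signs. Let $P_*$ project onto the orthogonal complement of those columns, so that $\|P-P_*\|\le CC_0\sqrt k\,\Delta_n$. The function $J^+(U_{P_*}w)$ is the population negentropy of the model in which the recovered sources are replaced by Gaussians. This model satisfies Assumption~\ref{ass:lead} with some $s\le\bar s$, because $k^2\le d$.

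As in the previous proof, the run in step~2 is an $\eps$-flow for this model, with
\[
\eps\le C(\log n)^5\big(\sqrt{d/n}+C_0\sqrt k\,\Delta_n\big)\le d^{-\bar s}.
\]
The last inequality holds for large $d$, since $\sqrt k\le d^{1/4}$ and $n\ge d^{2\bar s+2}$. The starting point is independent of the past. By Theorem~\ref{thm:pop}, except with probability $Cd^{-1/(200\bar s^3)}$, the run ends within $Cd^{-3}$ of a new column $j$, up to sign.

After relabeling, that point lies in $\mathcal C_{s_j}$. Step~3 is a $C\Delta_n$-flow for the padded model with all sources present. Lemma~\ref{lem:capture} shows that it ends within $C_0\Delta_n$ of the same column, for a constant $C_0$ that does not depend on the earlier errors. This closes the induction, and a union bound over the $k$ rounds finishes the proof. \qed

\end{document}
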